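# Near-Optimally Learning Finite Classes of Dec-POMDPs Without a Central Trainer Under One-Sided Information Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative agents are usually trained by a central learner that pools their data. This paper determines how many episodes two agents need without one under one-sided information sharing, *i.e.* agent 1 sees what agent 2 sees and does, but can reach agent 2 only by acting on an unknown environment. For every finite class $\mathcal M$ of such models, we show that the minimax sample complexity is governed by a single-episode quantity, defined on agent 2's beliefs about agent 1's beliefs about the model. The upper and lower bounds match up to a factor $\ln^2|\mathcal M|$, logarithms of the number of episodes, and an arbitrarily small constant slack in the confidence level. We apply this result to tabular models in which agent 2's observations are revealing and determine the return. There, polynomially many episodes suffice, and the best regret exponent with polynomial dependence on the model parameters is $2/3$, whereas a central trainer achieves $1/2$. All results are statistical; we do not claim computational efficiency.

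## 1. Introduction

Decentralized partially observable Markov decision processes (Dec-POMDPs) are the standard model of a team acting on private information (Bernstein et al., 2002). When the model is unknown, most methods decentralize execution only: a central trainer reads every agent's data and hands out the policies (Foerster et al., 2018; Rashid et al., 2018). Agents that must learn after deployment have no such trainer. Whatever one of them discovers has to reach the others through the environment, whose effect on their observations is itself unknown.

For a single learner, the difficulty of a general model class is largely understood. Up to estimation terms such as $\ln|\mathcal M|$, it is captured by the decision-estimation coefficient (Foster et al., 2021; 2023a; Chen et al., 2024), a single-episode trade-off between loss and information related to the information ratio (Russo & Van Roy, 2014). Its multi-agent version still assumes one learner who sees all the data (Foster et al., 2023b).

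Decentralized learning has instead been studied one family at a time. Kao et al. (2022) and Xu et al. (2026) treat bandits or fully observed MDPs with asymmetric access to actions or rewards. Boursier & Perchet (2019) let bandit players communicate through collisions. Ananthakrishnan et al. (2026) treat an online version of assistance games (Hadfield-Menell et al., 2016). Liu & Zhang (2023) allow hidden states and information sharing, but require common beliefs that do not depend on the policies. To our knowledge, no characterization of decentralized learning is known for general model classes.

Our starting point is the planning theory of Xie et al. (2020) for one-sided information sharing. In the spirit of the common-information approach (Nayyar et al., 2013), they showed that a planner can work with *belief occupancy states*, *i.e.* agent 2's distributions over agent 1's beliefs. Peralez et al. (2024) extended this line to hierarchies. Xie et al. left open what their insights give when the model is not known.

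In this paper, we show that belief occupancy states, taken over models, determine the cost of learning. A team learns slowly if, and up to logarithmic factors only if, there is a belief occupancy state in which it acts badly and no single episode teaches either agent much (Theorem 1). We also bound the regret (Theorem 2) and extend both results to hierarchies, with a larger gap (Theorem 3). Finally, we use them to price the central trainer. With a known way to signal, however faint, the price is additive up to logarithmic factors (Corollary 1). With revealing public observations that determine the return, it is a change of regret exponent (Theorem 4). In general it can be exponential, even when an agent 1 who knew the model would need no help (Proposition 1).

## 2. Learning in Dec-POMDPs

We first define the decentralized learning problem, and then the centralized one that serves as its benchmark.

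### 2.1. Multi-agent Formulation

**Definition 1.** *A model $M$ is a two-agent Dec-POMDP with finite horizon $\ell$, finite sets $X$ of hidden states, $U=U^1\times U^2$ of joint actions and $Z=Z^1\times Z^2$ of joint observations, and possibly time-dependent dynamics.*

**Assumption 1.** *Agent 1 observes agent 2's actions and observations.*

**Assumption 2.** *The return of an episode lies in $[0,1]$.*

**Assumption 3.** *The true model belongs to a known class $\mathcal M$ of models with the same $\ell$, $U$ and $Z$. The class is finite, except in Section 5.2.*

Rewards may or may not be part of the observations. Let $\Pi=\Pi^1\times\Pi^2$ be the finite set of deterministic history-dependent joint policies for one episode. An episode produces agent 1's history $o$, which determines agent 2's history $y$. We call $y$ the *public part* of $o$.

Under $\pi\in\Pi$, we write $P^M_\pi$ for the law of $o$, $R^M_\pi$ for the law of $y$, and $v^M(\pi)$ for the expected return. The *gap* of $\pi$ is $\Delta^M(\pi)\doteq\max_{\pi'}v^M(\pi')-v^M(\pi)$.

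**Definition 2.** *A protocol selects a joint policy $\pi_k$ for each episode $k$. Given a common random seed, $\pi^1_k$ is a function of $o_1,\dots,o_{k-1}$, and $\pi^2_k$ is a function of $y_1,\dots,y_{k-1}$.*

The *sample complexity* $N(\epsilon,\delta)$ is the least $K$ for which some protocol ensures $\Pr\{\Delta^M(\pi_{K+1})>\epsilon\}\le\delta$ in every $M\in\mathcal M$. The *minimax regret* is
$$\mathrm{Reg}(K)\doteq\inf_{\text{protocols}}\ \sup_{M\in\mathcal M}\ \mathbb E\sum_{k=1}^K\Delta^M(\pi_k).$$

Protocols may use any signalling convention, within or across episodes. The common seed is only a convenience when $|U^2|\ge2$. Indeed, by Hoeffding's inequality, some list of $O(\alpha^{-2}\ln(2|\mathcal M|))$ seeds reproduces every model's failure probability, or average regret, within $\alpha$ (Newman, 1991). Agent 2 can draw one seed from the list and spell out its index with its first actions.

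### 2.2. Single-agent Reformulation

*Centralized training* is the same problem, with the same set $\Pi$, except that agent 2 is shown $o$ after each episode. We write $N_{\rm cen}$ and $\mathrm{Reg}_{\rm cen}$ for its complexities. Our general results use only the laws $P^M_\pi$, the map $o\mapsto y$ and the gaps. They therefore cover centralized training as the case $y=o$.

We measure information by the Hellinger distance, $D^2(P,Q)\doteq\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2\le 2$. It is a metric, and its square is jointly convex. It does not increase under a common map, and it is unchanged when both laws are extended by the same conditional kernel. Moreover, $\|P-Q\|_1\le2D(P,Q)$ and $D^2(P,Q)\le \mathrm{KL}(P\|Q)$. For any $F$ with values in $[0,1]$, the triangle inequality in $\ell_2$ gives
$$\big|\sqrt{\mathbb E_PF}-\sqrt{\mathbb E_QF}\big|\le D(P,Q).\tag{1}$$
Entropy $H$ and mutual information $I$ are in nats.

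### 2.3. Limitations w.r.t. One-Sidedness

Agent 1 holds all the data a central trainer would hold, yet the single-learner theory does not apply. Its upper bounds choose the next experiment from the learner's belief. Here, agent 2 must carry out its half of the experiment without knowing that belief. Communicating the belief is itself a learning problem, since the agents may first have to discover a way to signal.

Hence the question of this paper: *which property of a model class determines how quickly the two agents can learn on their own?*

## 3. From Beliefs to Belief Occupancy States Over Models

### 3.1. A Single-Episode Complexity Measure

**Definition 3.** *A belief occupancy state $s$ is a finitely supported distribution over beliefs $b\in\triangle(\mathcal M)$. A decision rule $a$ at $s$ assigns to each $b$ a joint policy $a(b)=(a^1(b),\pi^2)$ whose second component does not depend on $b$.*

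We write $(b,M)\sim s$ for $b\sim s$ followed by $M\sim b$. Under rule $a$, agent 1 predicts its history by $P^b_{a(b)}\doteq\sum_Mb(M)P^M_{a(b)}$. Agent 2 predicts its own by $R^s_a\doteq\mathbb E\,R^M_{a(b)}$.

**Definition 4.** *The informativeness of $a$ at $s$ is $h(s,a)\doteq h_1(s,a)+h_2(s,a)$, where*
$$h_1(s,a)\doteq\mathbb E\,D^2\big(P^M_{a(b)},P^b_{a(b)}\big),\qquad h_2(s,a)\doteq\mathbb E\,D^2\big(R^M_{a(b)},R^s_a\big).$$
*We set $h^*(s)\doteq\max_ah(s,a)$.*

The first term is what agent 1 can learn about the model. The second is what agent 2 can learn about the model and about agent 1's belief. Exploration and signalling are thus measured on one scale.

**Definition 5.** *State $s$ is $(\epsilon,\delta)$-unsolved if $\Pr\{\Delta^M(a(b))>\epsilon\}>\delta$ for every rule $a$. Define*
$$\mathsf C(\epsilon,\delta)\doteq\sup_{s\ (\epsilon,\delta)\text{-unsolved}}\frac1{h^*(s)},\qquad \mathsf{dec}_\gamma\doteq\sup_s\min_a\big\{\mathbb E\,\Delta^M(a(b))-\gamma\,h(s,a)\big\},$$
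*with $\sup\emptyset=0$ and $1/0=\infty$.*

If $s$ is restricted to point masses, these are Bayesian forms of the single-learner decision-estimation coefficient.

### 3.2. Necessity and Sufficiency

For $K\ge2$, let
$$\Lambda_K\doteq c_0\,\ln K\cdot\ln(K|\mathcal M|)\cdot\ln(2|\mathcal M|),$$
where $c_0$ is a sufficiently large absolute constant. The following is our main result.

**Theorem 1** (Proof in App. A.4)**.** *Let $\mathcal M$ be any finite class satisfying Assumptions 1–3, and let $\epsilon\ge0$ and $0<\alpha\le\delta<1$. Then:*

*(a) $N(\epsilon,\delta-\alpha)\ge\alpha^2\,\mathsf C(\epsilon,\delta)/72$;*

*(b) $N(\epsilon,\delta+\alpha)\le K$ for every integer $K\ge2$ such that $K\ge\Lambda_K\,\mathsf C(\epsilon,\delta)/\alpha$.*

The factor between the two bounds does not involve the horizon or the numbers of states, observations and policies. A similar statement holds for regret.

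**Theorem 2** (Proof in App. A.4)**.** *For the same classes and every $K\ge2$,*
$$\tfrac K2\,\mathsf{dec}_{36K}\ \le\ \mathrm{Reg}(K)\ \le\ \inf_{\gamma>0}\{K\,\mathsf{dec}_\gamma+\gamma\Lambda_K\}.$$

Theorem 2 is looser than Theorem 1. It locates the time needed to reach average regret of order $\epsilon$ up to a factor of order $\Lambda_K/\epsilon$.

## 4. Exploiting One-Sidedness

The two directions use Assumption 1 in different ways.

### 4.1. Lower Bound

A small $h^*(s)$ concerns one episode only. Over many episodes, the agents might exchange signals that are individually uninformative and combine them later. To rule this out, we simulate each episode for all beliefs $b$ at once, with a common public part. Given the simulated data, any protocol is again a decision rule at the original state $s$.

**Lemma 1** (Proof in App. A.1)**.** *Fix $s$, $K$ and a deterministic protocol. There are laws $\mathbf P$ and $\mathbf Q$ on a finite space carrying $(b,M)$ and rules $a_1,\dots,a_{K+1}$ at $s$, with $(b,M)\sim s$ under both, such that:*

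*(i) under $\mathbf P$, given $(b,M)$, the sequence $(a_k(b))_k$ is distributed as the protocol's policies in $M$;*

*(ii) under $\mathbf Q$, the rules are independent of $(b,M)$;*

*(iii) $D^2(\mathbf P,\mathbf Q)\le18\,\mathbb E_{\mathbf Q}\sum_{k\le K}h(s,a_k)$.*

### 4.2. Upper Bound

A single learner can gain at most $\ln|\mathcal M|$ nats about the model. Agent 2 has no such limit, because it also learns about agent 1's belief, which absorbs fresh noise in every episode. We therefore make agent 1 discard most of its data. It keeps only summaries whose entropy is comparable to the information they carry.

**Lemma 2** (Proof in App. A.2)**.** *Let $B$ take finitely many values. Given $B$, let $P$ be a random law on a finite set, drawn from a list of at most $F$ laws determined by $B$. Suppose $\eta\doteq\mathbb E\,D^2(P,\mathbb E[P|B])\ge1/K$, where $K\ge2$. Then there are an integer $n\ge1$ and a function $W$ of $B$ and of $n$ independent samples from $P$ such that, with $J\doteq I(P;W|B)$,*
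$$n\eta\le O(\ln K\cdot\ln(KF))\,J,\qquad H(W|B)\le O(\ln(KF))\,J.$$

The number $n$ does not depend on the value of $B$. Agent 2 therefore knows how long to wait.

---

**Algorithm 1:** Learning with compressed beliefs.

**Input:** a prior on $\mathcal M$, a budget $K$, and a selector $s\mapsto a[s]$.

Both agents keep a public record $C$, and agent 1 keeps a private record $B$. Both records start empty, and all other data are discarded.

**For** epochs $j=1,\dots,K$:

1. Agent 1 computes $b=\Pr\{M=\cdot\mid C,B\}$. Both agents compute the law $s$ of $b$ given $C$, and the rule $a=a[s]$.
2. *Private epoch.* If $h_1(s,a)\ge\max\{h_2(s,a),1/K\}$, apply Lemma 2, conditionally on $C$, to $B$ and $P=P^M_{a(b)}$. Play $a(b)$ for $n$ episodes. Append $W$ to $B$ and a blank to $C$.
3. *Public epoch.* Otherwise, play $a(b)$ once and append $y$ to $C$.

---

Cutting this run after $K$ episodes gives a protocol. Let $s_j$, $a_j$ and $n_j$ be the state, rule and length of epoch $j$ in the uncut run.

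**Lemma 3** (Proof in App. A.3)**.** *For every prior, every selector and every $K\ge2$, we have $\mathbb E\sum_{j\le K}n_j\,h(s_j,a_j)\le\Lambda_K$.*

### 4.3. Hierarchies

Now consider $m$ agents, where agent $i$'s history $o^i$ determines $o^{i+1}$. A state is a finitely supported law of $(M,B^1,\dots,B^m)$ in which $B^i$ determines $B^{i+1}$ and $B^m$ is constant. A rule chooses agent $i$'s policy as a function of $B^i$. Its informativeness is
$$h(s,a)\doteq\sum_{i=1}^m\mathbb E\,D^2\big(\mathrm{Law}(o^i\mid M,B^1),\ \mathrm{Law}(o^i\mid B^i)\big).$$
Definitions 2 and 5 carry over.

**Theorem 3** (Proof in App. A.5)**.** *Theorems 1 and 2 hold for finite classes of $m$-agent hierarchies, with $72$ replaced by $36m$, $36K$ by $18mK$, and $\Lambda_K$ by $\big(c_0\ln(K|\mathcal M||\Pi|)\big)^m\ln K\,\ln(2|\mathcal M|)$.*

Here the gap involves $\ln|\Pi|$, which is exponential in the horizon for unrestricted policies. The proof applies equally to any smaller product set of policies, *e.g.* controllers of bounded size, with gaps measured within that set.

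## 5. Case Studies

### 5.1. A Faint Signal

Suppose agent 1 has some known way to affect what agent 2 sees, although the effect itself is unknown. Relaying its data through that channel would multiply the sample complexity by the time needed per bit. The true cost is additive.

**Corollary 1** (Proof in App. B.1)**.** *Let $\mathcal M$ be finite. Suppose $\pi_0,\pi_1\in\Pi$ have the same second component and $D(R^M_{\pi_0},R^M_{\pi_1})\ge\sigma>0$ for all $M\in\mathcal M$. Then, for an absolute constant $c$, we have $N(\epsilon,2\delta)\le K$ whenever $K\ge2$ and*
$$K\ge c\,\delta^{-3}\Lambda_K\big(N_{\rm cen}(\epsilon,\delta/4)+\sigma^{-2}\big).$$

### 5.2. Revealing Public Observations

We next drop the assumption that a signal exists.

**Setup.** At each step $\tau=0,\dots,\ell$, state $x_\tau$ emits $z_\tau=(z^1_\tau,z^2_\tau)$ according to a matrix $O_\tau$. Agent 1 sees $z_\tau$ and agent 2 sees $z^2_\tau$. For $\tau<\ell$, the agents then play $u_\tau$, and $x_{\tau+1}\sim T_\tau(\cdot|x_\tau,u_\tau)$. The return is a known function of $y$.

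The model is *$\kappa$-revealing* if, at each step, the emission matrix $O^2_\tau$ of $z^2_\tau$ has a left inverse of $\ell_1$ operator norm at most $\kappa$. This is the usual single-agent condition (Liu et al., 2022; Chen et al., 2023a), imposed on agent 2's sensor. Let $\mathcal M$ consist of all $\kappa$-revealing models with given $X,U,Z,\ell$ and return function. The initial law, the transitions and both sensors are unknown.

**Theorem 4** (Proof in Apps. B.2 and B.3)**.** *Let "poly" denote a polynomial in $|X|,|U|,|Z|,\ell,\kappa$, and in $\ln K$ or $\ln(1/\epsilon)$. For the class above:*

*(a) $N(\epsilon,1/4)\le\mathrm{poly}/\epsilon^2$ and $\mathrm{Reg}(K)\le\mathrm{poly}\cdot K^{2/3}$.*

*(b) $\mathrm{Reg}_{\rm cen}(K)\le\mathrm{poly}\cdot\sqrt K$.*

*(c) For every large $K$, some such class with $|X|,|U|,|Z|=O(1)$ and $\ell,\kappa=O(\ln K)$ has $\mathrm{Reg}(K)=\Omega(K^{2/3}/\ln K)$. This holds even if agent 1 is told the model.*

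Thus no bound $\mathrm{poly}\cdot K^{c}$ with $c<2/3$ is possible without a central trainer. The benchmark throughout is the best history-dependent joint policy, signalling included. Part (b) is essentially due to Liu et al. (2022) and is included for comparison. Chen et al. (2023b) found the exponent $2/3$ for one agent under the weaker multi-step revealing condition. In part (c), it is caused by decentralization.

### 5.3. Two Separations

One might expect learning to be easy whenever two first-order problems are easy: centralized training, and learning with an agent 1 who knows the model. This is false.

**Proposition 1** (Proof in App. B.4)**.** *For each $m\ge2$, there is a class of $4^m$ models with four states and horizon $O(m)$ in which centralized training needs two episodes, a team whose agent 1 knows the model needs none, and $N(1/2,1/4)=\Omega(2^m)$.*

The lower bound of Theorem 1 also depends on Assumption 1.

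**Proposition 2** (Proof in App. B.4)**.** *Without Assumption 1, there is for each $m$ a class of $2^m$ models with the following properties. Under the uniform prior, every joint policy has gap $1$ with probability $1-2^{-m}$, and each agent's own history has informativeness $O(2^{-m})$. Yet one episode suffices to learn an optimal joint policy.*

## 6. Discussion

Under one-sided information sharing, decentralized learning of any finite class reduces, up to logarithmic factors, to a question about one episode. The relevant states are those that Xie et al. (2020) introduced for planning, with models in place of hidden states. No signalling scheme has to be designed, since maximizing informativeness selects one whenever it is needed.

Several questions remain open. Algorithm 1 computes exact posteriors, and its worst-case version comes from the minimax theorem, so it is not a practical method. The factor $\ln^2|\mathcal M|$ may be reducible to the single logarithm of the centralized theory. Theorem 2 does not determine regret exponents in general. Finally, we do not know whether the dependence on $|\Pi|$ in Theorem 3 is necessary.

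## A. Proofs of the General Results

### A.1. Proof of Lemma 1

We need a chain rule for the Hellinger distance. It is known (see Foster et al., 2024), and we include a short proof.

**Lemma 4.** *Let $\mathbf P$ and $\mathbf Q$ be laws of a finite sequence, with the same initial law and with transition kernels $p_k$ and $q_k$, $k\le K$. Let $d_k\doteq D^2(p_k,q_k)$, a function of the past. Then $D^2(\mathbf P,\mathbf Q)\le9\,\mathbb E_{\mathbf Q}\sum_kd_k$.*

*Proof.* Work under $\mathbf Q$, and let $\lambda_k=\sqrt{p_k/q_k}$ at the realized transition. Given the past, $\mathbb E\lambda_k=1-d_k/2$ and $\mathbb E(\lambda_k-1)^2\le d_k$. The function $\phi(x)=4/(1+x)-2$ satisfies $\phi(1)=0$ and $\phi(x)\ge1-x$ for $x\ge0$. Moreover,
$$\phi(x\lambda)-\phi(x)=-\frac{4x(\lambda-1)}{(1+x)^2}+\frac{4x^2(\lambda-1)^2}{(1+x)^2(1+x\lambda)}.$$
With $x=\lambda_1\cdots\lambda_{k-1}$ and $\lambda=\lambda_k$, the conditional mean of this increment is at most $d_k/2+4d_k$. Hence
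$$\tfrac12D^2(\mathbf P,\mathbf Q)=\mathbb E\Big[1-\prod_k\lambda_k\Big]\le\mathbb E\,\phi\Big(\prod_k\lambda_k\Big)\le\tfrac92\,\mathbb E\sum_kd_k.\qquad\square$$

*Tables.* A table $\xi$ assigns a history $\xi(b)$ to each $b$ in the support of $s$, all with the same public part. For a rule $a$, define a law $\nu_a$ on tables. First draw $y\sim R^s_a$. Then, independently for each $b$, draw $\xi(b)\sim P^b_{a(b)}(\cdot|y)$. If $y$ has probability zero under $P^b_{a(b)}$, use a fixed history with public part $y$.

Let $Q^b_a$ be the law of $\xi(b)$, and let $R^b_{a(b)}$ be the public marginal of $P^b_{a(b)}$. The laws $Q^b_a$ and $P^b_{a(b)}$ have the same conditional kernel given $y$. Therefore
$$D(P^M_{a(b)},Q^b_a)\le D(P^M_{a(b)},P^b_{a(b)})+D(R^b_{a(b)},R^s_a).$$
By convexity, the last term has mean square at most $h_2(s,a)$. Thus
$$\mathbb E\,D^2(P^M_{a(b)},Q^b_a)\le2h(s,a).\tag{2}$$

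*The two laws.* Given tables $\xi_1,\dots,\xi_{k-1}$, let $a_k(b)$ be the joint policy that the protocol selects after histories $\xi_1(b),\dots,\xi_{k-1}(b)$. Their public parts do not depend on $b$, so $a_k$ is a decision rule.

Under both laws, first draw $(b,M)\sim s$. Under $\mathbf Q$, draw $\xi_k\sim\nu_{a_k}$ for $k=1,\dots,K$. This gives (ii).

Under $\mathbf P$, draw $o_k\sim P^M_{a_k(b)}$, and then draw $\xi_k$ from $\nu_{a_k}$ conditioned on $\xi_k(b)=o_k$. If that event is null, let $\xi_k$ be the constant table $o_k$. Then $(o_k)$ is a real run of the protocol in $M$, which gives (i).

The two kernels for $\xi_k$ differ only in the law of the entry $\xi_k(b)$. Their squared distance is thus $D^2(P^M_{a_k(b)},Q^b_{a_k})$. Lemma 4, property (ii) and inequality (2) give (iii). $\square$

### A.2. Proof of Lemma 2

*Choosing a scale.* Given $B$, let $P'$ be a copy of $P$ that is independent of $P$ and of the samples. Let $p(t)=\Pr\{D(P,P')\ge t\}$. Choose $t_0>0$ maximizing $t^2p(t)$; the maximum is attained because the distance takes finitely many values. Put $p_0=p(t_0)$. By convexity,
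$$\eta\le\mathbb E\,D^2(P,P')=\int_0^{\sqrt2}2t\,p(t)\,dt\le\frac\eta2+\int_{\sqrt{\eta/2}}^{\sqrt2}\frac{2t_0^2p_0}{t}\,dt=\frac\eta2+t_0^2p_0\ln\frac4\eta.$$
Since $\ln(4/\eta)\le3\ln K$ and $t_0^2\le2$, we obtain
$$\eta\le6\,t_0^2p_0\ln K,\qquad p_0\ge\frac1{12K\ln K}.\tag{3}$$
Let $r=t_0/6$. Maximality gives $p(r)\le36p_0$. By averaging over $P'$, each list contains a law $c(B)$ such that $\Pr\{D(P,c(B))\ge r\}\le36p_0$.

*The summary.* Let $\hat P$ be a maximum-likelihood element of the list, based on $n=\lceil2r^{-2}\ln(16F/p_0)\rceil$ samples. By (3), $n=O(\ln(KF)/t_0^2)$.

Consider a law at distance at least $r$ from $P$. By Markov's inequality for the square root of the likelihood ratio, its likelihood reaches that of $P$ with probability at most $(1-r^2/2)^n$. A union bound gives $\Pr\{D(\hat P,P)\ge r\}\le p_0/16$.

Set $W=c(B)$ if $D(\hat P,c(B))<2r$, and $W=\hat P$ otherwise. The triangle inequality gives
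$$\Pr\{W\ne c(B)\}\le37p_0,\qquad\Pr\{D(W,P)\ge3r\}\le\frac{p_0}{16},\qquad\Pr\{D(W,P')\ge3r\}\ge\frac{15p_0}{16}.$$

*Information and entropy.* The quantity $J$ is the KL divergence between the laws of $(B,P,W)$ and $(B,P',W)$. By (1) and the last two estimates,
$$J\ge\big(\sqrt{15p_0/16}-\sqrt{p_0/16}\big)^2\ge p_0/4.$$
Together with (3), this yields $n\eta=O(\ln K\cdot\ln(KF))\,J$.

Finally, let $q=\Pr\{W\ne c(B)\}\le\min\{1,37p_0\}$. Since $x\ln(e/x)$ increases on $[0,1]$,
$$H(W|B)\le q\ln(e/q)+q\ln F\le37p_0\ln(eF/p_0)=O(\ln(KF))\,J.\qquad\square$$

### A.3. Proof of Lemma 3

Let $C_j$ and $B_j$ be the records at the start of epoch $j$, and put $L=\ln(K|\mathcal M|)$. The record $C_j$ determines the state, rule, kind and length of every epoch up to $j$. Given $(M,C_j,B_j)$, the episodes of epoch $j$ are independent with law $P^M_{a_j(b)}$.

In a private epoch, Lemma 2 applies with $\eta=h_1(s_j,a_j)$ and $F=|\mathcal M|$. Let $J_j$ be its information term, a function of $C_j$. Set $J_j=0$ in a public epoch.

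*Private epochs.* The law $P$ is a function of $(M,C_j,B_j)$. So $H(M|C_j,B_j)$ decreases by at least $\mathbb EJ_j$ in epoch $j$, and $\mathbb E\sum_jJ_j\le\ln|\mathcal M|$. In a private epoch $h\le2h_1$. By Lemma 2, these epochs contribute $O(L\ln K\ln|\mathcal M|)$ to the sum.

*Public epochs.* Consider $\Phi_j=H(M,B_j|C_j)\ge0$, which starts at most at $\ln|\mathcal M|$. Conditionally on $C_j$, a private epoch increases it by at most $H(W|B_j)=O(L)J_j$. A public epoch decreases it by
$$I(M,B_j;y)=\mathbb E\,\mathrm{KL}\big(R^M_{a_j(b)}\,\big\|\,R^{s_j}_{a_j}\big)\ge h_2(s_j,a_j).$$
The expected sum of $h_2$ over public epochs is therefore $O(L\ln|\mathcal M|)$. In a public epoch, $n_j=1$ and $h\le2h_2+1/K$. These epochs contribute at most $1+O(L\ln|\mathcal M|)$. $\square$

### A.4. Proofs of Theorems 1 and 2

*Lower bounds.* Fix a state $s$ and a protocol. For some value of the seed, the average loss under $(b,M)\sim s$ is at most the protocol's worst-case loss. Apply Lemma 1 to this deterministic protocol.

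For Theorem 1(a), let $s$ be unsolved, and consider the event $\Delta^M(a_{K+1}(b))>\epsilon$. Its probability is at most $\delta-\alpha$ under $\mathbf P$. By (ii), it exceeds $\delta$ under $\mathbf Q$. By (1) and (iii),
$$\alpha/2\le\sqrt\delta-\sqrt{\delta-\alpha}\le\sqrt{18Kh^*(s)}.$$
Taking the supremum over unsolved states proves the claim.

For Theorem 2, let $F=\frac1K\sum_{k\le K}\Delta^M(a_k(b))$ and $S=\mathbb E_{\mathbf Q}\sum_{k\le K}h(s,a_k)$. Let $g$ be the minimum at $s$ in the definition of $\mathsf{dec}_{36K}$. By (ii), $\mathbb E_{\mathbf Q}F\ge g+36S$. By (1) and (iii), $\mathbb E_{\mathbf Q}F\le2\mathbb E_{\mathbf P}F+36S$. Thus $\mathbb E_{\mathbf P}F\ge g/2$, and we take the supremum over $s$.

*Upper bounds.* There are finitely many models and finitely many deterministic $K$-episode protocols. By the minimax theorem, it suffices to achieve each bound on average under an arbitrary prior, as in Lattimore & Szepesvári (2019). We use Algorithm 1.

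For Theorem 2, select the minimizing rule in the definition of $\mathsf{dec}_\gamma$. Given $C_j$, each episode of epoch $j$ has expected gap at most $\mathsf{dec}_\gamma+\gamma h(s_j,a_j)$. The number of its episodes played before the cut is determined by $C_j$ and is at most $n_j$. Summing and applying Lemma 3 gives $K\mathsf{dec}_\gamma+\gamma\Lambda_K$.

For Theorem 1(b), select a rule attaining $h^*(s)$. Among the epochs that start before the cut, take the first whose state is not unsolved. Both agents can identify it from the public record. They output $a(b)$, where $b$ is agent 1's belief at that time and $a$ is a rule that fails with probability at most $\delta$ in that state.

If there is no such epoch, then $\sum_jn_jh(s_j,a_j)\ge K/\mathsf C(\epsilon,\delta)$. By Lemma 3 and Markov's inequality, this has probability at most $\alpha$. The total failure probability is at most $\delta+\alpha$. $\square$

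### A.5. Proof of Theorem 3

It suffices to extend Lemmas 1 and 3, since App. A.4 uses nothing else.

*Lemma 1.* Build a table from level $m$ to level $1$. For each value of $B^i$, draw its entry from $\mathrm{Law}(o^i\mid B^i,o^{i+1})$, where $o^{i+1}$ is the entry already drawn for the corresponding value of $B^{i+1}$. At level $m$ there is nothing to condition on, and null events are handled as before. Given past tables, agent $i$'s policy depends only on $B^i$, so the protocol again defines a decision rule.

Let $Q^i$ be the law of the entry at $B^i$. Then $Q^m=\mathrm{Law}(o^m)$, and for $i<m$,
$$\begin{aligned}D(\mathrm{Law}(o^i|B^i),Q^i)&=D(\mathrm{Law}(o^{i+1}|B^i),Q^{i+1})\\&\le D(\mathrm{Law}(o^{i+1}|B^i),\mathrm{Law}(o^{i+1}|B^{i+1}))+D(\mathrm{Law}(o^{i+1}|B^{i+1}),Q^{i+1}).\end{aligned}$$
By convexity, the first term on the right has mean square at most the $(i+1)$-th term of $h$. Iterating and applying Cauchy–Schwarz gives $\mathbb E\,D^2(\mathrm{Law}(o^1|M,B^1),Q^1)\le m\,h$. This replaces (2), so Lemma 1 holds with $9m$ in place of $18$.

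*Lemma 3.* Agent $i$ keeps a record $B^i$, which includes those of all less informed agents. The state is the law of the model and the records given $B^m$. In each epoch, let $i$ index the largest term of $h$. If that term is below $1/K$, play once and record nothing. Otherwise apply Lemma 2, conditionally on $B^m$, to $B^i$ and $P=\mathrm{Law}(o^i|M,B^1)$, with $F=|\mathcal M||\Pi|$. Agents $1,\dots,i$ can all compute $W$, and they append it to their records.

Put $L=\ln(KF)$ and $\Phi^k=H(M,B^1|B^k)$. An epoch of level $i$ lowers $\Phi^i$ by at least $J$. It does not raise $\Phi^k$ for $k<i$, and it raises $\Phi^k$ by at most $H(W|B^i)=O(L)J$ for $k>i$.

Let $G_i$ be the expected total of $J$ over epochs of level $i$. Then $G_i\le\ln|\mathcal M|+O(L)\sum_{k<i}G_k$, and hence $\sum_iG_i\le O(L)^{m-1}\ln|\mathcal M|$. Since $h$ is at most $m$ times its largest term,
$$\mathbb E\sum_jn_jh(s_j,a_j)\le m+O(mL\ln K)\sum_iG_i.$$
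This is the claimed bound. $\square$

## B. Proofs for the Case Studies

Throughout, $(b,M)$ and $(b',M')$ are independent draws from $s$. For every rule $a$, the triangle inequality through $R^s_a$ gives
$$\mathbb E\,D^2\big(R^M_{a(b)},R^{M'}_{a(b')}\big)\le4h(s,a)\le4h^*(s).\tag{4}$$
We identify a joint policy with the corresponding constant rule.

### B.1. Proof of Corollary 1

Let $s$ be $(\epsilon,\delta)$-unsolved.

Suppose first that $\Pr\{b\ne b'\}\ge\delta/2$. By averaging over random colourings, some map $\chi$ from beliefs to $\{0,1\}$ has $\Pr\{\chi(b)=1,\chi(b')=0\}\ge\delta/8$. Let $a(b)=\pi_{\chi(b)}$. On that event,
$$\sigma\le D(R^M_{a(b)},R^{M'}_{a(b')})+D(R^{M'}_{\pi_0},R^M_{\pi_0}).$$
Squaring and applying (4) to $a$ and to $\pi_0$ gives $\delta\sigma^2/8\le16h^*(s)$.

Otherwise, some belief $b_0$ has $s(b_0)>1-\delta/2$. Every joint policy then fails with probability more than $\delta/2$ under $b_0$. In the centralized problem, the point mass on $b_0$ is therefore $(\epsilon,\delta/2)$-unsolved, and its informativeness is at most $2h^*(s)/s(b_0)\le4h^*(s)$. Theorem 1(a), with $\alpha=\delta/4$, gives $1/h^*(s)=O(\delta^{-2}N_{\rm cen}(\epsilon,\delta/4))$.

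Hence $\mathsf C(\epsilon,\delta)=O(\delta^{-2}(N_{\rm cen}(\epsilon,\delta/4)+\sigma^{-2}))$. Apply Theorem 1(b) with $\alpha=\delta$. $\square$

### B.2. Proof of Theorem 4(a,b)

Put $d=10\kappa^2\ell|Z|\sqrt{|X||U|}$. The first lemma is a single-agent fact, proved by the operator method of Liu et al. (2022) and Chen et al. (2023a). We need a version that stays within a prescribed set of policies.

**Lemma 5.** *Let $M,M',M''$ be independent draws from a finitely supported prior on POMDPs whose emission matrices have left inverses of $\ell_1$ operator norm at most $\kappa$. For any assignment $M\mapsto\pi_M$ of deterministic policies,*
$$\mathbb E\|P^M_{\pi_M}-P^{M'}_{\pi_M}\|_1\le d\,\big(\mathbb E\,D^2(P^M_{\pi_{M''}},P^{M'}_{\pi_{M''}})\big)^{1/2}.\tag{5}$$
*Consequently, for any set $\Pi_0$ of deterministic policies,*
$$\mathbb E\max_{\pi\in\Pi_0}\|P^M_\pi-P^{M'}_\pi\|_1\le2d\max_{\pi\in\Pi_0}\big(\mathbb E\,D^2(P^M_\pi,P^{M'}_\pi)\big)^{1/2}.\tag{6}$$

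*Proof.* Let $O_\tau^\dagger$ be the left inverses in $M$, and note that $\kappa\ge1$. Define the operators of $M$ by
$$G_\tau(z,u)=O_{\tau+1}T_{\tau,u}\,\mathrm{diag}(O_\tau(z|\cdot))\,O_\tau^\dagger .$$
Applying them successively to the law of $z_0$ gives the trajectory probabilities in $M$. Applying them to an arbitrary vector $v$, along all continuations allowed by a policy, runs $M$ from the signed measure $O^\dagger_\tau v$. The resulting total $\ell_1$ mass is at most $\kappa\|v\|_1$.

Let $g=(z_0,u_0,\dots,z_{\tau-1},u_{\tau-1})$. In $M'$, let $\beta(g)$ and $q(g)$ be the laws of $x_\tau$ and $z_\tau$ given $g$. Let $q(g;z,u)$ be the vector of probabilities of $(z_\tau=z,z_{\tau+1}=\cdot)$ given $g$, when $u$ is played. Set
$$e(g,z,u)=G_\tau(z,u)q(g)-q(g;z,u).$$
This vector is linear in $\beta(g)$. Telescoping the operator product gives
$$\|P^M_\pi-P^{M'}_\pi\|_1\le\kappa e_0+\kappa\sum_{\tau<\ell}\mathbb E^{M',\pi}_g\sum_z\|e(g,z,\pi(g,z))\|_1,\tag{7}$$
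where $e_0$ is the $\ell_1$ distance between the two laws of $z_0$.

Conversely, fix any policy $\pi$. Let $D_g$ be the Hellinger distance between the two models' laws of $(z_\tau,z_{\tau+1})$ given $g$. If $g$ is impossible in $M$, use any law for $x_\tau$ there. The residual $e$ vanishes when both $q$'s are computed in $M$. Hence $\sum_z\|e(g,z,\pi(g,z))\|_1\le2(\kappa+1)D_g\le4\kappa D_g$.

The triangle inequality, through the law that draws $g$ from $M'$ and continues in $M$, gives $\mathbb E^{M',\pi}_gD_g^2\le4D^2(P^M_\pi,P^{M'}_\pi)$. Therefore
$$\mathbb E^{M',\pi}_g\sum_z\|e(g,z,\pi(g,z))\|_2^2\le64\kappa^2D^2(P^M_\pi,P^{M'}_\pi).\tag{8}$$

Now fix $M',\tau,z,u$ and a coordinate $z'$. Write $e_{z'}(g,z,u)=\langle w_M,\beta(g)\rangle$, and let
$$\Sigma=\mathbb E_{M''}\mathbb E_g^{M',\pi_{M''}}\big[\mathbf 1\{\pi_{M''}(g,z)=u\}\,\beta\beta^\top\big].$$
Since $M$ and $M''$ have the same law, Cauchy–Schwarz and $\mathrm{tr}(\Sigma^+\Sigma)\le|X|$ give
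$$\mathbb E_M\mathbb E_g^{M',\pi_M}\big[\mathbf 1\{\pi_M(g,z)=u\}\,|\langle w_M,\beta\rangle|\big]\le\big(|X|\,\mathbb E_M\,w_M^\top\Sigma w_M\big)^{1/2}.$$
Sum over $(z,u,z')$ by Cauchy–Schwarz, apply (8) with $\pi=\pi_{M''}$, and average over $M'$. Let $\eta$ denote the square root in (5). With $\pi=\pi_M$, each term of the sum over $\tau$ in (7) then has mean at most $8\kappa|Z|\sqrt{|X||U|}\,\eta$. Also $\mathbb Ee_0\le2\eta$. This proves (5).

For (6), let $\pi_M\in\Pi_0$ attain $f(M)=\max_{\pi\in\Pi_0}\mathbb E_{M'}\|P^M_\pi-P^{M'}_\pi\|_1$. By the triangle inequality, the maximum on the left of (6) is at most $f(M)+f(M')$. Inequality (5) bounds $\mathbb Ef(M)$. $\square$

Call a joint policy *blind* if agent 1's actions depend only on agent 2's history. Let $\sigma(M)$ be the maximum of $\|R^M_{\pi_0}-R^M_{\pi_1}\|_1$ over blind $\pi_0,\pi_1$ with the same second component. Fix $u^\circ\in U^1$, and let $\pi^\circ$ be $\pi$ with agent 1 always playing $u^\circ$. The next lemma says that an agent 1 who cannot signal has little influence.

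**Lemma 6.** *In a $\kappa$-revealing model, $\|R^M_\pi-R^M_{\pi^\circ}\|_1\le\ell|U|\kappa^2\sigma(M)$ for every $\pi\in\Pi$.*

*Proof.* Let $\mu_\tau$ be the law of $x_\tau$ under $\pi^\circ$, and let $E_{\tau,u}=(T_{\tau,u}-T_{\tau,(u^\circ,u^2)})\,\mathrm{diag}(\mu_\tau)$. Matrix norms below are entrywise.

Couple the runs of $\pi$ and $\pi^\circ$ so that states and observations agree for as long as possible. Until they separate, agent 2 acts identically in both. They first separate at transition $\tau$ with probability at most $\frac12\sum_u\|E_{\tau,u}\|_1$. Thus $\|R^M_\pi-R^M_{\pi^\circ}\|_1\le\sum_{\tau,u}\|E_{\tau,u}\|_1$.

Now follow $\pi^\circ$ before step $\tau$, play either $u$ or $(u^\circ,u^2)$ at step $\tau$, and play a fixed action afterwards. These are two blind policies with the same second component. Their laws of $(z^2_{\tau+1},z^2_\tau)$ differ by $O^2_{\tau+1}E_{\tau,u}(O^2_\tau)^\top$. Applying the two left inverses gives $\|E_{\tau,u}\|_1\le\kappa^2\sigma(M)$. $\square$

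**Lemma 7.** *For every state $s$ over a finite set of $\kappa$-revealing models, some rule has expected gap at most $A\sqrt{h^*(s)}$, where $A=72\ell|U|\kappa^2d$.*

*Proof.* Write $h=h^*(s)$. Let $\rho(M,M')=\max_{\pi\in\Pi}\|R^M_\pi-R^{M'}_\pi\|_1$, and let $\rho^\circ$ be the same maximum over blind policies. The return is a function of $y$, so an optimal policy of $M'$ has gap at most $\rho(M,M')$ in $M$. It suffices to prove $\mathbb E\rho\le A\sqrt h$.

*Equal beliefs.* For every belief $b$ and joint policy $\pi$, two independent models drawn from $b$ satisfy $\mathbb E\,D^2(P^M_\pi,P^{M'}_\pi)\le4h/s(b)$. The joint emission matrices inherit left inverses of norm at most $\kappa$. So (6), with prior $b$ and $\Pi_0=\Pi$, gives
$$\mathbb E[\mathbf 1\{b=b'\}\rho]\le\sum_bs(b)^2\cdot4d\sqrt{h/s(b)}\le4d\sqrt h .$$

*Different beliefs.* Blind policies are the policies of the POMDP with actions $U$ and observations $z^2$. Under such a policy, $y$ determines the trajectory of that POMDP. By (4) and (6), $\zeta\doteq\mathbb E\rho^\circ(M,M')\le4d\sqrt h$.

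Choose $M_0$ with $\mathbb E\rho^\circ(M,M_0)\le\zeta$, and let $\pi_0,\pi_1$ attain $\sigma(M_0)$. Choose a colouring $\chi$ with $\Pr\{\chi(b)\ne\chi(b')\}\ge\frac12\Pr\{b\ne b'\}$, and let $a(b)=\pi_{\chi(b)}$. The triangle inequality and (4) give
$$\tfrac12\Pr\{b\ne b'\}\,\sigma(M_0)-2\zeta\le\mathbb E\|R^M_{a(b)}-R^{M'}_{a(b')}\|_1\le4\sqrt h .$$
Since $\sigma(M)\le\sigma(M_0)+2\rho^\circ(M,M_0)$, it follows that
$$\mathbb E[\mathbf 1\{b\ne b'\}\sigma(M)]\le8\sqrt h+6\zeta\le32d\sqrt h .$$
By Lemma 6, $\rho\le\rho^\circ+\ell|U|\kappa^2(\sigma(M)+\sigma(M'))$. Adding the two cases gives $\mathbb E\rho\le(8+64\ell|U|\kappa^2)d\sqrt h\le A\sqrt h$. $\square$

*Finite subclasses.* By Markov's inequality and Lemma 7, $\mathsf C(\epsilon,\delta)\le A^2/(\epsilon\delta)^2$.

Next, average the objective in $\mathsf{dec}_\gamma$ over two rules: a most informative rule, with weight $\lambda$, and the rule of Lemma 7, with weight $1-\lambda$. The minimum at $s$ is then at most
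$$\lambda+A\sqrt{h^*(s)}-\gamma\lambda h^*(s)\le\lambda+\frac{A^2}{4\gamma\lambda}.$$
Taking $\lambda=A/(2\sqrt\gamma)$ gives $\mathsf{dec}_\gamma\le A/\sqrt\gamma$, a bound that is trivial if this $\lambda$ exceeds $1$. Theorem 2 yields $\mathrm{Reg}(K)\le2(AK)^{2/3}\Lambda_K^{1/3}$.

In the centralized problem, let $\pi_M$ be optimal in $M$. By symmetry, (5), and (4) with $y=o$,
$$\mathbb E\,\Delta^{M'}(\pi_M)=\mathbb E[v^M(\pi_M)-v^{M'}(\pi_M)]\le d\sqrt{\mathbb E\,h(s,\pi_M)}.$$
Hence $\mathsf{dec}_\gamma\le d^2/(4\gamma)$ in that problem, and $\mathrm{Reg}_{\rm cen}(K)\le d\sqrt{K\Lambda_K}$.

*The full class.* Partition the parameter space into cubes of side $K^{-2}/\mathrm{poly}$, and pick one $\kappa$-revealing model from each cube that contains one. This gives a finite subclass whose cardinality has logarithm at most poly. Every model is within $K^{-2}$ of its representative, in $\ell_1$ distance between episode laws, under every policy.

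Gaps then differ by at most $K^{-2}$, and laws of $K$-episode runs by at most $1/K$. A protocol for the subclass therefore incurs at most $2$ more regret on the full class. For the sample complexity, apply Theorem 1(b) to the subclass with accuracy $\epsilon/2$, with $\delta=\alpha=1/16$, and with $K\ge\max\{8,2/\epsilon\}$. $\square$

### B.3. Proof of Theorem 4(c)

Let $m=\lceil\log_8K\rceil+2$, $n=\lceil K^{2/3}\rceil$ and $\beta=1/(8\sqrt n)$. For large $K$, we have $\beta\le1/(2m)$ and $n\le K/2$.

*The models.* Models are indexed by $\theta\in\{0,1\}^m$. The horizon is $\ell=m+1$, with $U^1=\{0,1\}$ and $U^2=\{0,1,\mathtt{stop}\}$. The initial state is fixed.

- For $1\le\tau\le m$, if agent 2 has not stopped, the state is $(u^2_{\tau-1},f_\tau,f_1\oplus\dots\oplus f_\tau)$, where $f_\tau$ is a fresh fair bit. Otherwise the state is a sink.
- At these steps, agent 1 privately sees $f_\tau$ if the state is not the sink and $u^2_{\tau-1}=\theta_\tau$. All its other private observations are blank.
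- At these steps, agent 2 sees the state with probability $1/m$, and a blank otherwise. It always sees the initial and final states.
- The final state is *win* or *lose*. If agent 2 ever stops, *win* has probability $\frac12$. Otherwise it has probability $\frac12+\beta$ if $u^1_m=f_1\oplus\dots\oplus f_m$, and $\frac12-\beta$ if not.

Let $V$ count the steps $1\le\tau\le m$ at which agent 2 sees the state and does not play $\mathtt{stop}$. The return is $\frac12\mathbf 1\{\textit{win}\}+\frac12(1-V/m)$. These models have twelve states and are $m$-revealing.

*Gaps.* Call an episode *costly* if $V\ge1$. Say that it *aims at* $\theta$ if agent 2's policy plays $\theta$ in its first $m$ steps when it sees only blanks. Consider an episode that is neither costly nor aimed at $\theta$. Either agent 2 stops, or some bit $f_\tau$ is seen by nobody. In both cases, *win* has probability $\frac12$ given all that agent 1 has seen before the final step.

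All $m$ public observations are blank with probability $p=(1-1/m)^m\ge1/4$. Playing $\theta$, stopping from the first non-blank onward, and announcing the parity earns $3/4+\beta p/2$. Any joint policy earns at most
$$\tfrac34+\tfrac\beta2\big(p\,\mathbf 1\{\text{aims at }\theta\}+\Pr\{\text{costly}\}\big)-\tfrac1{2m}\Pr\{\text{costly}\}.$$
Let $S$ count the costly episodes and $S_\theta$ those aimed at $\theta$. The regret in model $\theta$ is at least
$$\mathbb E_\theta\Big[\frac\beta8(K-S_\theta)+\frac S{4m}\Big].\tag{9}$$

*Change of measure.* Let $\mathcal E_\theta$ be the event that $S_\theta$ reaches $n$ within $K$ episodes, and no later than $S$ does. Compare model $\theta$ with its null version, in which $\beta$ is replaced by $0$.

In the null versions, the law of agent 2's entire view does not depend on $\theta$, even if agent 1's behaviour does. Since $\sum_\theta S_\theta\le K$, some $\theta$ gives $\mathcal E_\theta$ null probability at most $K/(n2^m)\le1/4$.

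The event $\mathcal E_\theta$ is decided once either counter reaches $n$, or after $K$ episodes. Up to that time, at most $2n$ episodes are costly or aimed at $\theta$. Each of them contributes at most $-\frac12\ln(1-4\beta^2)\le4\beta^2$ to the KL divergence from the null to the true law of agent 1's view. The other episodes contribute nothing.

The total divergence is at most $8n\beta^2=1/8$, so Pinsker's inequality gives $\Pr_\theta\{\mathcal E_\theta\}\le1/2$. Outside $\mathcal E_\theta$, either $S\ge n$ or $S_\theta<n$. By (9), the regret is at least
$$\tfrac12\min\Big\{\frac n{4m},\frac{\beta K}{16}\Big\}=\Omega\big(K^{2/3}/\ln K\big).\qquad\square$$

### B.4. Proofs of Propositions 1 and 2

*Proposition 1.* A model is a pair of passwords $(\theta^1,\theta^2)\in\{0,1\}^m\times\{0,1\}^m$. During the first $m$ steps each agent types a string, and two state bits record who has been correct so far. During the next $m$ steps agent 1 is privately shown $\theta^2$. It is also shown $\theta^1$ if agent 2 typed $\theta^2$. Finally both agents see the return, which is $1$ if agent 1 typed $\theta^1$ and $0$ otherwise.

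A central trainer learns $\theta^2$ in one episode and $\theta^1$ in the next. An agent 1 who knows the model types $\theta^1$ at once.

Now let $s$ be the state in which both passwords are uniform and agent 1 knows only $\theta^2$. Every rule has gap $1$ with probability $1-2^{-m}>1/2$. With probability at least $1-2\cdot2^{-m}$ both strings are wrong, and then $o$ is a fixed function of $b$.

By convexity, $h_1$ is at most twice the probability that two independent models drawn from the same belief produce different histories. Thus $h_1\le8\cdot2^{-m}$. The public history varies only through the return, so likewise $h_2\le4\cdot2^{-m}$. Hence $\mathsf C(1/2,1/2)\ge2^m/12$, and Theorem 1(a) applies with $\alpha=1/4$. $\square$

*Proposition 2.* A model is a string $\theta\in\{0,1\}^m$. Each agent privately types a string. The public return is $1$ if the XOR of the two strings is $\theta$, and $0$ otherwise. Afterwards, agent 1 privately sees a uniform string $w$, and agent 2 privately sees $w\oplus\theta$.

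Under the uniform prior, every joint policy succeeds with probability $2^{-m}$. The law of each agent's own history depends on $\theta$ only through the return. As above, its expected squared Hellinger distance from its mean is at most $4\cdot2^{-m}$. In the second episode, the agents type the strings they were shown and succeed with certainty. $\square$
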